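# Localizing Any Number of Leaks from Steady-State Data in Trees and a Class of Meshed Water Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an unknown number of leaks, each with its own position, leak constant and leak exponent, from noiseless steady-state heads and flows in a network with known pipes. We prove that data on an arbitrarily small open set of operating points determine all the leaks if the network is *peelable*. This class contains trees with sensors at their leaves, critical circular planar networks such as square grids, and networks with a sensor at every vertex. The head loss in each pipe may be a real-analytic law whose slope is positive and tends to infinity, or a power law with exponent in $(1,2]$. For power laws we need a condition on the data that fixes the flow direction. Under these assumptions, $3k+1$ generic snapshots single out any configuration of at most $k$ leaks among all such configurations. For almost every configuration of $k$ leaks, $\lceil 3k/2\rceil+1$ generic snapshots suffice, while fewer than $3k/2$ do not if the leaks share a pipe.

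## I. Introduction

An old water network rarely has exactly one leak. Meters reveal how much water is lost, but repairs require the number of leaks and their positions. Steady-state readings are available without disturbing the network, so it is natural to ask whether they contain this information.

Estimating leaks from the steady-state equations goes back to Pudar and Liggett [2]. Lindström, Gracy, Magnússon and Sandberg [1] proved a uniqueness theorem for a tree with sensors at its leaves and *exactly one* leak. One snapshot locates the leak, and a second gives its constant and exponent. They left multiple leaks and meshed networks open. Molnö and Sandberg [3] studied well-posedness in networks with loops, to our knowledge for a single leak, and showed that nonlinear head loss is essential for telling parallel pipes apart.

At one operating point, two leaks on a pipe look like one equivalent leak [4]. This has motivated methods based on transients [4], [5]. Recent computational methods search over candidate nodes using learning or signature dictionaries [6], [7]. We know of no steady-state uniqueness theorem for an arbitrary number of leaks, even on one pipe.

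A related theory recovers the conductances of circular planar resistor networks by layer stripping [8], [9], including nonlinear ones [10]. There the graph is known and no current is lost, whereas leaks add unknown vertices and unknown sinks. We apply the determinant method of [8] to the linearized network. The main new ingredient is a single-pipe theorem that recovers all the leaks on a pipe from the one coefficient that this method provides.

Our contributions, all for noiseless data, are the following.

i) On one pipe with a smooth superlinear or power-law head loss, either of two linearized conductances determines all interior leaks. Power-law pipes must carry flow in one direction; see Theorem 1.

ii) With these laws, all leaks in a peelable network are determined by the data near one operating point, subject to a flow-direction condition on power-law pipes; see Theorem 2. For trees supplied from one point, we also cover turbulent flow with a flow-dependent friction factor and minor losses; see Theorem 3.

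iii) In the setting of Theorem 2, $3k+1$ generic snapshots suffice for every configuration of at most $k$ leaks. For generic configurations of $k$ leaks, $\lceil 3k/2\rceil+1$ suffice, which is within one of optimal when the leaks share a pipe; see Theorem 4.

### Paper Outline

Section II gives the model. Sections III and IV treat one pipe and networks, and Section V counts snapshots. Section VI lists what remains open. Proofs are in the Appendix.

### Notation and Graph Terminology

Let $\mathbb R^2_+=(0,\infty)^2$, and let $\mathbf 1$ be the all-ones vector. We write $M(P,Q)$ for the submatrix of $M$ with rows $P$ and columns $Q$. An empty determinant equals $1$.

The network is a finite connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with a nonempty set $S\subseteq\mathcal V$ of *sensors*. Put $I=\mathcal V\setminus S$. A *bridge* is an edge that lies on no cycle.

Let $P,Q\subset S$ be disjoint and of equal size. A *connection* of $(P,Q)$ is a family of $|P|$ vertex-disjoint paths from $P$ to $Q$ whose inner vertices lie in $I$. The pair is *rigid* if it has a connection and all its connections induce the same bijection $P\to Q$.

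## II. Preliminaries

### A. Water Distribution Systems

Each edge is a pipe, identified with an interval $[0,l]$. A pipe consists of finitely many *sections*, so pipes in series with no sensor between them count as one edge. A flow $q$ through a leak-free subinterval $J$ causes the head loss
$$\Phi_J(q)=\int_J U(x,q)\,dx .$$
The law $U(x,\cdot)$ is known, odd, continuous and strictly increasing, and it does not depend on $x$ within a section. As in [1], elevations are ignored, and water enters or leaves only at sensors and leaks.

**Assumption 1.** Each pipe is of one of two types.

- *Smooth:* in each section, $U$ is real-analytic in $q$ on $\mathbb R$, $U'>0$, and $U'(q)\to\infty$ as $q\to\infty$.
- *Power-law:* $U(x,q)=r(x)\,q|q|^{n-1}$, with $r>0$ and one exponent $n\in(1,2]$ for the pipe.

The first type includes $q\sqrt{c_1+c_2q^2}$ with $c_1,c_2>0$, which is laminar at small flows and quadratic at large flows. The second includes the Hazen–Williams law and the Darcy–Weisbach law with constant friction factor.

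A leak at head $H$ discharges $g(H)=CH^\beta$, where $C,\beta>0$. A *configuration* $\theta$ is a finite set of leaks at distinct points of the network, vertices included. The leaks cut the pipes into *segments*.

An *operating point* $u\in(0,\infty)^S$ prescribes the heads at the sensors. The other heads minimize the strictly convex, coercive function
$$\sum_{\text{segments }J}\int_0^{\Delta_JH}\Phi_J^{-1}(t)\,dt+\sum_{\text{leaks }i}\frac{C_i\max(H_i,0)^{\beta_i+1}}{\beta_i+1},\tag{1}$$
where $\Delta_JH$ is the head difference across $J$. Its stationarity conditions are the mass balances. All heads are positive, since a nonpositive minimum would propagate to a sensor.

If $E_\theta(u)$ is the minimum value of (1), the inflows at the sensors are
$$y=\Lambda_\theta(u):=\nabla E_\theta(u).$$
We call $(u,y)$ a *snapshot*.

A steady state is *regular* if no segment of a power-law pipe has zero flow. At such a state, the Hessian of (1) is a weighted graph Laplacian plus a nonnegative diagonal matrix. By the implicit function theorem, the state depends analytically on $u$, on the $C_i$ and $\beta_i$, and on the positions of leaks inside sections.

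### B. Problem Formulation: Localizing Several Leaks

We ask whether snapshots determine $\theta$. Power laws are not analytic at zero flow, so for them we impose a condition that can be checked from the data.

Fix a reference sensor $a_0$, such as the main supply. A snapshot gives the total leakage $D=\sum_{a\in S}y_a$. Adapting a notion of [1], let the *apparent flow* $q^*$ be the flow in the leak-free network with inflow $y_a$ at each sensor $a\ne a_0$ and the balance supplied at $a_0$.

A snapshot is **admissible** if each power-law pipe $e$ satisfies one of the following:

- $|q_e^*|>D$;
- $e$ is a bridge, and $q^*_e$ is nonzero and directed away from $a_0$.

This is an open condition. It is vacuous if all pipes are smooth. It also holds, however large the leaks are, in a tree whose leaves are sensors and in which every sensor other than $a_0$ draws water.

**Lemma 1.** *If a configuration reproduces an admissible snapshot, then throughout each power-law pipe its flow is nonzero and has the direction of $q^*$.*

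## III. Leak Localization – Single Pipe

Consider a pipe with leaks $g_1,\dots,g_m$ at $0\le x_1<\dots<x_m<l$. Put $x_0=0$, $x_{m+1}=l$ and $\Phi_i=\Phi_{[x_i,x_{i+1}]}$. Let $H$ be the head at $x=0$ and $q$ the flow withdrawn there, not counting a possible leak at $0$. Starting from $(h_0,q_0)=(H,q)$, the steady state satisfies
$$h_{i+1}=h_i+\Phi_i(q_i),\qquad q_i=q_{i-1}+g_i(h_i).\tag{2}$$

Let $F(H,q)=h_{m+1}$ be the head at the far end. The *impedance* is the ratio of partial derivatives $Z=F_q/F_H$. Differentiating (2) along a level curve of $F$ gives $dh_i=-Z_i\,dq_i$, where $Z_0=Z$ and
$$Z_m=\Phi_m'(q_m),\qquad Z_{i-1}=\Phi'_{i-1}(q_{i-1})+\frac1{g_i'(h_i)+1/Z_i}.\tag{3}$$
Tildes will mark the quantities of a second configuration.

**Lemma 2.** *Take configurations on $[0,l)$ and $[0,\tilde l)$, with a common law $U$ satisfying Assumption 1. If $Z=\tilde Z$ on a nonempty open subset of $\mathbb R^2_+$, then $l=\tilde l$ and the configurations coincide.*

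The idea is to let $q\to\infty$ with $h_1$ fixed. Then $Z_1\to\infty$, so the first leak hides everything behind it. This resembles Cauer's synthesis of a ladder circuit, with large flow in place of high frequency. The limit is reached by analytic continuation, so no large flow has to be measured.

Now call the ends of the pipe $a$ and $j$. Let $y_a(H_a,H_j)$ be the flow supplied at $a$ to the pipe and to a possible leak at $a$. Define the *input* and *transfer conductances*
$$K_{aa}=\partial y_a/\partial H_a,\qquad K_{aj}=\partial y_a/\partial H_j .$$
At regular states $K_{aj}=K_{ja}<0$, so $(H_a,y_a)$ can also be used as coordinates.

**Theorem 1.** *Consider two configurations on a pipe satisfying Assumption 1. For a power-law pipe, consider only states with nonzero flow in one fixed direction along the whole pipe, the same for both configurations.*

*a) If $K_{aa}=\tilde K_{aa}$ on a nonempty open set of values of $(H_a,y_a)$, the configurations coincide except possibly at $j$.*

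*b) If $K_{aj}=\tilde K_{aj}$ on a nonempty open set of values of $(H_a,H_j)$, they coincide except possibly at $a$ and $j$.*

Part a) needs no measurement at the far end. Part b) does not need the flow in the pipe. These two features make the theorem usable in meshed networks.

## IV. Leak Localization – Distribution Networks

We allow two ways of removing an edge, modelled on those in [8].

- **(R1)** Suppose $a,b\in S$ and some rigid pair uses the edge $ab$ in all its connections. Delete $ab$.
- **(R2)** Suppose $a\in S$ has a single neighbor $j$, with $j\in I$, and some rigid pair not containing $a$ uses $j$ in all its connections. Delete $a$ and the edge $aj$, and make $j$ a sensor.

The network is **peelable** if these operations can remove all its edges.

A graph is *circular planar* if it is drawn in a disc with exactly the sensors on the boundary circle. A pair $(P,Q)$ is *circular* if $P$ and $Q$ lie on disjoint arcs. The graph is *critical* if removing any edge, by deletion or contraction, leaves some previously connected circular pair without a connection [8].

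**Proposition 1.** *The following networks are peelable:*

*i) trees whose leaves are sensors, with unmetered vertices of degree two absorbed into pipes;*

*ii) networks with $S=\mathcal V$;*

*iii) critical circular planar networks.*

Class iii) consists of the circular planar graphs whose linear conductances are recoverable from boundary data [8], [9]. It contains the $p\times p$ grid with every row and column prolonged to a sensor at both ends [11]. This grid has $4p$ sensors and $(p-1)^2$ meshes.

**Theorem 2.** *Let the network be peelable and satisfy Assumption 1. Let $\theta$ and $\tilde\theta$ be configurations with any finite numbers of leaks. Suppose that the snapshot $(u_0,\Lambda_\theta(u_0))$ is admissible and that $\Lambda_{\tilde\theta}=\Lambda_\theta$ near $u_0$. Then $\tilde\theta=\theta$.*

Thus the number of leaks and all their positions, constants and exponents are determined. The leaks need not be generic or well separated, and their exponents may coincide.

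For trees supplied from one point, the head-loss laws can be more general.

**Theorem 3.** *Let the network be a tree as in Proposition 1 i). In place of Assumption 1, suppose that each pipe $e$ has a threshold $\bar q_e\ge0$ such that, in each of its sections, $U$ is analytic with $U'>0$ on $(\bar q_e,\infty)$ and $U'\to\infty$. Suppose that at the snapshot $(u_0,\Lambda_\theta(u_0))$ every apparent flow is directed away from $a_0$ and exceeds its threshold. If $\Lambda_{\tilde\theta}=\Lambda_\theta$ near $u_0$, then $\tilde\theta=\theta$.*

This covers turbulent Darcy–Weisbach flow with the Swamee–Jain friction factor. A known minor loss can be included as an extra section with a quadratic law.

**Remark 1.** Some nonlinearity is needed. If $U(q)=q$ and all exponents equal $1$, the response of a pipe is a symmetric $2\times2$ matrix, which cannot determine the positions and constants of two leaks. Some condition on the graph is also needed. In a four-cycle of identical pipes with sensors at two opposite vertices, a configuration and its mirror image give the same data.

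## V. Leak Localization – Finitely Many Snapshots

Below, "almost every" refers to Lebesgue measure. Configurations of $k$ leaks lying inside sections have the coordinates $(x_i,C_i,\beta_i)_{i\le k}\in\mathbb R^{3k}$.

**Theorem 4.** *Let the network be peelable and satisfy Assumption 1. Let $k\ge1$, and let $O$ be a nonempty connected open set of operating points.*

*i) Let $\theta$ have at most $k$ leaks and admissible snapshots on $O$, and let $N=3k+1$. For almost every $(u_1,\dots,u_N)\in O^N$, no other configuration with at most $k$ leaks has the same $N$ snapshots.*

*ii) Let $\Theta\subset\mathbb R^{3k}$ be an open set of configurations of $k$ leaks inside sections, all with admissible snapshots on $O$. The same conclusion holds with $N=\lceil3k/2\rceil+1$ for almost every $(\theta,u_1,\dots,u_N)\in\Theta\times O^N$.*

*iii) In the setting of ii), suppose that all $k$ leaks lie on one pipe and $N<3k/2$. For any $u_1,\dots,u_N\in O$, almost every $\theta\in\Theta$ shares its $N$ snapshots with a continuum of configurations.*

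The set $O$ may be arbitrarily small. The number $k$ need not be known: with enough snapshots, the true configuration is the unique fit with the fewest leaks. Part i) follows from Theorem 2 by a dimension count in the manner of Sontag [12]. Part ii) requires a separate rank computation.

## VI. Conclusion

Under the stated conditions on head loss and flow direction, steady-state data determine any finite set of leaks in a peelable network. The number of snapshots needed depends only on the number of leaks.

These are uniqueness results for exact data. We give no noise bounds and no efficient reconstruction algorithm. We also do not cover all graphs, or power-law pipes that are fed from both ends. For one leak in a tree, [1] covers the latter case and needs only two snapshots. Removing these restrictions, and closing the gap of one snapshot in Theorem 4, remain open.

## References

[1] L. Lindström, S. Gracy, S. Magnússon and H. Sandberg, "Leakage localization in water distribution networks: A model-based approach," arXiv:2204.00050, 2022.

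[2] R. S. Pudar and J. A. Liggett, "Leaks in pipe networks," *J. Hydraul. Eng.*, vol. 118, 1992.

[3] V. Molnö and H. Sandberg, papers on the well-posedness of leak localization in parallel pipe networks and on structural conditions in potential flow networks, c. 2024–2025 (cited from memory).

[4] C. Verde, N. Visairo and S. Gentil, "Two leaks isolation in a pipeline by transient response," *Adv. Water Resour.*, vol. 30, 2007.

[5] X. Wang and M. S. Ghidaoui, "Identification of multiple leaks in pipeline: Linearized model, maximum likelihood, and super-resolution localization," *Mech. Syst. Signal Process.*, vol. 107, 2018.

[6] A. Ajoodani, S. Nazif and P. Ramazi, "Multiple leak localization in water distribution networks through graph neural networks," arXiv:2610.35972, 2026.

[7] T. Mu et al., "Water-network decisions share one hydraulic gradient, and it can now be computed exactly," arXiv:2609.06323, 2026.

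[8] E. B. Curtis, D. Ingerman and J. A. Morrow, "Circular planar graphs and resistor networks," *Linear Algebra Appl.*, vol. 283, 1998.

[9] Y. Colin de Verdière, I. Gitler and D. Vertigan, "Réseaux électriques planaires II," *Comment. Math. Helv.*, vol. 71, 1996.

[10] W. Johnson, "Circular planar resistor networks with nonlinear and signed conductors," arXiv:1203.4045, 2012.

[11] E. B. Curtis and J. A. Morrow, *Inverse Problems for Electrical Networks*, World Scientific, 2000.

[12] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

## Appendix

### A. Proof of Lemma 1

Subdivide the pipes at the leaks, and let $H^*$ be heads for the apparent flow. The difference $q-q^*$ is a flow of total amount $D$ from $a_0$ to the leaks. On each segment it has the sign of the drop in $H-H^*$, because $\Phi_J$ is strictly increasing. It therefore has no directed cycle, and it decomposes into flows along paths from $a_0$ of total amount at most $D$. Hence $|q-q^*|\le D$ everywhere, and on a bridge $q-q^*$ is zero or directed away from $a_0$. Either admissibility condition now gives the claim. ∎

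### B. Proof of Lemma 2

Recall that $x_1=l$ if there is no leak. By symmetry, assume $x_1\le\tilde x_1$. The set
$$\{(H,q):\ q>0,\ H+\Phi_{[0,x_1]}(q)>0\}$$
is connected and contains $\mathbb R_+^2$. On it, all flows and all heads at leaks in (2) are positive for both configurations. So $Z$ and $\tilde Z$ are analytic there, and hence equal.

Fix $h>0$ and put $H=h-\Phi_{[0,x_1]}(q)$. If $m\ge1$, then $Z_1\ge\Phi_1'(q+g_1(h))\to\infty$ as $q\to\infty$. By (3),
$$\lim_{q\to\infty}\big(Z-\Phi'_{[0,x_1]}(q)\big)=\begin{cases}1/g_1'(h),&m\ge1,\\0,&m=0.\end{cases}\tag{4}$$
If $x_1<\tilde x_1$, then $\tilde Z-\Phi'_{[0,x_1]}(q)\ge\Phi'_{[x_1,\tilde x_1]}(q)\to\infty$, contradicting (4). So $x_1=\tilde x_1$, and (4) applies to both configurations.

Consequently, either neither has a leak and $l=\tilde l$, or both have a leak at $x_1$ and $g_1'=\tilde g_1'$. In the second case $g_1=\tilde g_1$. Then (3) gives $Z_1=\tilde Z_1$, as functions of $(h_1,q_1)$, on an open subset of $\mathbb R^2_+$. These are the impedances of the pipes beyond $x_1$, and induction on $m$ completes the proof. ∎

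### C. Proof of Theorem 1

For a configuration on $[0,l)$, let $\Omega$ be the set of $(H,q)$ with $H>0$ for which (2) gives a positive head at every leak and, in a power-law pipe, a positive flow in every segment. The functions $F$ and $Z$ are analytic on $\Omega$, and $\Omega\supseteq\mathbb R^2_+$.

The recursion is monotone, so $\Omega$ is an open *upper set*: increasing either coordinate keeps a point in it. Upper sets are connected, and the intersection of two is again an upper set. We use this to continue analytic identities.

**Lemma 3.** *Suppose that neither configuration has a leak at $x=0$. Let*
$$A(H,q)=\big(\varphi(H),\ q/\varphi'(H)+\psi(H)\big),$$
*with $\varphi,\psi$ analytic and $\varphi'>0$, map an open rectangle in $\Omega$ into $\tilde\Omega$. If $F=\tilde F\circ A$ on the rectangle, then $\varphi'$ and $\psi$ are constant.*

*Proof.* The identity continues to all larger $q$. Dividing its $H$-derivative by its $q$-derivative gives
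$$\frac1Z=\frac{(\varphi')^2}{\tilde Z\circ A}+\varphi'\cdot\big(q\,(1/\varphi')'+\psi'\big).$$
Both first segments have positive length. By (3), both impedances tend to infinity as $q\to\infty$ with $H$ fixed. Hence $(1/\varphi')'=\psi'=0$. ∎

**Part b).** Leaks at the ends do not affect $K_{aj}$, so discard them. Since $K_{aj}=K_{ja}$, we may assume for a power-law pipe that the flow is toward $a$. Put $x=0$ at $a$.

The outflows $q$ and $\tilde q$ at $a$ have the same $H_j$-derivative. So locally $\tilde q=q+\psi(H_a)$, that is,
$$F(H,q)=\tilde F(H,q+\psi(H)).$$
By Lemma 3, $\psi$ is a constant $c$. By symmetry, assume $c\ge0$. The identity then continues to $\mathbb R^2_+$. As $(H,q)\to0$, its left side tends to $0$, while its right side is at least $\Phi_{[0,l]}(c)$. Thus $c=0$, and Lemma 2 applies.

**Part a), for a smooth pipe or flow toward $a$.** Put $x=0$ at $a$. Then $K_{aa}=1/Z(H_a,-y_a)$. So $Z=\tilde Z$ on an open subset of $\Omega\cap\tilde\Omega$, and hence on $\mathbb R^2_+$. Lemma 2 applies.

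**Part a), for a power-law pipe with flow toward $j$.** Discard any leak at $j$ and put $x=0$ there. Measure position by the cumulative resistance $\int r\,dx$, so that $U(q)=q^n$ for $q>0$.

Let $T(H,q)=(H_a,y_a)$, where $(H,q)$ are the head and outflow at $j$. The first component of $T$ is $F$. By (2), $T$ is a composition of shears
$$(h,q)\mapsto(h+\rho q^n,q),\quad\rho>0,\qquad\text{and}\qquad(h,q)\mapsto(h,q+g(h)).\tag{5}$$
It is therefore injective, with Jacobian determinant $1$.

*Step 1: $A=\tilde T^{-1}\circ T$ is affine.* The images under $T$ of the lines $H=\text{const}$ have slope $K_{aa}$, and likewise for $\tilde T$. By hypothesis, the first component of $A$ is thus locally a function $\varphi(H)$. Since $A$ has determinant $1$, it has the form in Lemma 3, and $\varphi'=(\tilde F_q\circ A)/F_q>0$. That lemma gives, on a rectangle in $\mathbb R_+^2$,
$$T=\tilde T\circ A,\qquad A(H,q)=(sH+\nu,\ q/s+c),\qquad s>0.\tag{6}$$
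We extend $A$ to $\mathbb R^2$ by this formula. Exchanging the two configurations reverses the signs of $\nu$ and $c$.

*Step 2: $\nu=c=0$ when $n<2$.* Identity (6) continues to $\mathbb R^2_+\cap A^{-1}\mathbb R^2_+$, where it gives $Z=s^{-2}\tilde Z\circ A$. Suppose $c>0$, and fix $H>0$ with $sH+\nu>0$. Then $\tilde Z\circ A$ is analytic at $(H,0)$. On the other hand, (3) gives
$$Z=nx_1q^{n-1}+W(H+x_1q^n,q),$$
where $x_1>0$ and $W$ is analytic near $(H,0)$. Indeed, the flows beyond the first leak stay positive there, and $W=0$ if there is no interior leak. Hence $Z_q\to\infty$ as $q\downarrow0$, a contradiction. By symmetry, $c=0$.

We may now assume $\nu\ge0$. Then $F(H,q)=\tilde F(sH+\nu,q/s)\ge\nu$ on $\mathbb R^2_+$. Letting $(H,q)\to0$ gives $\nu=0$.

*Step 3: $\nu=c=0$ when $n=2$.* Extend the shears (5) by using $q^2$ for all real $q$, and $Ch^\beta$ for all real $h$ when $\beta$ is an integer.

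If all exponents are integers, $T$ is a polynomial bijection, and we put $X=\mathbb R^2$. Otherwise write $T=T_2\circ B\circ T_1$, where $B$ is the shear of the first leak with a noninteger exponent. Then $T_1$ is polynomial with a polynomial inverse, and we put $X=T_1^{-1}\{h>0\}$.

In both cases $X$ is connected and contains $\mathbb R^2_+$. Heads never decrease along the extended recursion. So $T$ is analytic on $X$, continuous and injective on its closure, and $T(0)=0$.

Moreover, $T$ has no analytic extension across any arc of $\partial X$. To see this, note that $T_2$ is either the identity or starts with a pipe shear. It is thus an analytic local diffeomorphism near each point $(0,q)$ with $q\neq0$. An extension of $T$ would therefore extend $h^\beta$ analytically through $h=0$, which is impossible. The same statements hold for $\tilde T$ and $\tilde X$.

Let $Y$ be the component of $X\cap A^{-1}\tilde X$ that contains the rectangle. Identity (6) holds on $Y$. Suppose $Y\ne X$. Then $X$ contains a point of $\partial Y$, which must lie on $A^{-1}\partial\tilde X$. In the coordinates $\tilde T_1\circ A$, the set $A^{-1}\tilde X$ is a half-plane, and $Y$ contains a half-disc centered at that point. Then $T\circ A^{-1}$ extends $\tilde T$ across an arc of $\partial\tilde X$, a contradiction.

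Hence $Y=X$. Passing to the limit at $0$ shows that $A(0)$ lies in the closure of $\tilde X$ and that $\tilde T(A(0))=0=\tilde T(0)$. By injectivity, $A(0)=0$.

*Step 4: $s=1$.* We now have $F(H,q)=\tilde F(sH,q/s)$ on $\mathbb R^2_+$. In the second configuration, multiply all lengths by $s^{-(n+1)}$ and replace each interior leak law $\tilde g(h)$ by $s\tilde g(sh)$. By (2), the far-end head of this new pipe is $s^{-1}\tilde F(sH,q/s)=F/s$. Its impedance is therefore $Z$.

Lemma 2 gives $s^{-(n+1)}l=l$, so $s=1$, and it shows that the interior leaks coincide. The second component of $T=\tilde T$ then shows that the leaks at $a$ coincide. ∎

### D. Proof of Proposition 1

i) We show that every forest whose non-sensor vertices have degree at least three is peelable. Take a leaf $a$ with neighbor $j$. If $j\in S$, apply (R1) with the pair $(\{a\},\{j\})$. If $j\in I$, follow two other branches from $j$ until each first meets a sensor, say $b$ and $b'$. Then apply (R2) with $(\{b\},\{b'\})$. Both operations preserve this class of forests.

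ii) Apply (R1) to each edge $ab$ with the pair $(\{a\},\{b\})$.

iii) We use the following result of [8]; see also [11]. A critical circular planar graph with at least one edge has either an edge joining two sensors whose deletion leaves a critical graph, or an edge $aj$, with $a$ a sensor of degree one and $j\in I$, whose contraction leaves a critical graph.

By criticality, this removal destroys all connections of some connected circular pair. That pair is rigid by planarity. In the first case, all its connections use the edge, so (R1) applies. In the second case, a connection that ends at $a$ or avoids $j$ would survive the contraction. So the pair does not contain $a$, all its connections use $j$, and (R2) applies. Induction completes the proof. ∎

### E. Proof of Theorem 2

By Lemma 1 and continuity, there is an open set of operating points on which the responses agree and each power-law pipe carries nonzero flow in one direction, the same for both configurations. We show that this implies $\theta=\tilde\theta$, by induction along the peeling sequence. Intermediate graphs may be disconnected, but each component contains a sensor.

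If no edges remain, each vertex is a sensor. Its inflow is its leak law, or zero, on an interval of heads. This determines the leak.

*Linearization.* Let $K$ be the Jacobian of the map from all vertex heads to the external inflows needed at the vertices. It arises from the Hessian of (1) by eliminating the heads at interior points of pipes. So $K$ is symmetric with nonnegative row sums, and its off-diagonal entries are negative on edges and zero elsewhere. Its principal submatrices indexed by subsets of $I$ are positive definite.

The Jacobian $M$ of $\Lambda_\theta$ is the Schur complement of $K(I,I)$ in $K$. It is the same for both configurations. For disjoint $P,Q\subset S$ of equal size,
$$\begin{aligned}\det M(P,Q)\det K(I,I)&=\det K(P\cup I,Q\cup I)\\&=(-1)^{|P|}\sum_\alpha\operatorname{sgn}(\alpha)\det K(I_\alpha,I_\alpha)\prod_{e\in\alpha}|K_e|.\end{aligned}\tag{7}$$
Here $\alpha$ runs over the connections, $\operatorname{sgn}(\alpha)$ is the sign of the induced bijection, and $I_\alpha$ is the part of $I$ that $\alpha$ does not use. This is the path expansion of [8]. It follows by splitting each term of the determinant into paths and cycles, so it holds for any diagonal. In particular, $\det M(P,Q)\ne0$ for a rigid pair.

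*Operation (R1).* Let $(P,Q)$ be the rigid pair. Sensors are never inner vertices of a connection, so we may list $a$ first in $P$ and $b$ first in $Q$. The pair $(P\setminus a,Q\setminus b)$ is rigid or empty.

Replacing $K_{ab}$ and $K_{ba}$ by $0$ subtracts $K_{ab}$ from $M_{ab}$ and leaves $(P,Q)$ with no connection. By (7), the modified minor vanishes, so
$$K_{ab}=\frac{\det M(P,Q)}{\det M(P\setminus a,Q\setminus b)}.$$
Thus $K_{ab}=\tilde K_{ab}$ on an open set of values of $(H_a,H_b)$. By Theorem 1 b), the interior leaks of this pipe coincide. Its end flows are then the same for both configurations. Subtracting them from $y_a$ and $y_b$ gives equal responses for the smaller network.

*Operation (R2).* Replace $K_{aa}$ by $0$, which subtracts $K_{aa}$ from $M_{aa}$. Row $a$ and column $a$ now each have a single nonzero entry, at $j$. The minor with rows $a\cup P\cup I$ and columns $a\cup Q\cup I$ becomes
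$$\pm K_{aj}^2\det K\big(P\cup (I\setminus j),\,Q\cup (I\setminus j)\big).$$
It vanishes by the path expansion, since no connection avoids $j$. Listing $a$ first, we obtain
$$K_{aa}=\frac{\det M(a\cup P,a\cup Q)}{\det M(P,Q)}.$$

Some $b\in P$ is joined to $a$ through $I$, so $M_{ab}\ne0$ by (7). Hence $u\mapsto(H_a,y_a)$ is a submersion, and $K_{aa}=\tilde K_{aa}$ on an open set of values of $(H_a,y_a)$. By Theorem 1 a), the leaks at $a$ and inside the pipe coincide.

The head $H_j$ and the flow delivered to $j$ by this pipe are therefore the same functions of $u$ for both configurations. Moreover,
$$\partial H_j/\partial u_a=-\big(K(I,I)^{-1}\big)_{jj}K_{ja}>0 .$$
So replacing $u_a$ by $H_j$ is a local change of coordinates. The smaller networks have equal responses on an open set, which completes the induction. ∎

**Remark 2.** At any regular state of a peelable network, the two end heads of each pipe have linearly independent gradients in $u$. Indeed, at each stage the sensor heads are local coordinates. Under (R1), both end heads are among them. Under (R2), the submersion $u\mapsto(H_a,y_a)$ factors through $(H_a,H_j)$.

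### F. Proof of Theorem 3

By the proof of Lemma 1 and continuity, near $u_0$ all flows of both configurations are directed away from $a_0$ and exceed their thresholds. The linearization in Appendix E is therefore valid.

Flows never decrease along (2). So the proofs of Lemma 2, and of Theorem 1 a) for flow toward $a$, remain valid when positivity of a flow is replaced by $q>\bar q_e$.

Take a leaf $a\neq a_0$ with neighbor $j$. Its pipe carries flow toward $a$. If $j\in I$, apply (R2) as in Appendices D and E. If $j\in S$, then $K_{aa}=M_{aa}$ and $M_{aj}=K_{aj}\ne0$. The same case of Theorem 1 a) then identifies the leaks at $a$ and inside the pipe, and we delete $a$ and subtract the pipe's flow from $y_j$. Repeat until only $a_0$ remains, where the inflow determines the last possible leak. ∎

### G. Proof of Theorem 4

Configurations with at most $k$ leaks form finitely many *strata*. A stratum specifies the number and order of the leaks, and places each at a vertex, at a section end, or inside a given section. It is parametrized by an open subset of $\mathbb R^d$ with $d\le3k$. By Lemma 1, any configuration reproducing an admissible snapshot has a regular state there. Its response is thus locally analytic in $u$ and in the coordinates of its stratum.

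**Part i).** Suppose that $\tilde\theta\ne\theta$ agrees with $\theta$ at $u\in O$. By Theorem 2, $\Lambda_{\tilde\theta}-\Lambda_\theta$ does not vanish identically near $u$. By analyticity, some $u$-derivative $f$ of one of its components, possibly of order zero, satisfies
$$f(\tilde\theta,u)=0,\qquad\nabla_uf(\tilde\theta,u)\ne0.\tag{8}$$
There are countably many choices of $f$.

Fix a stratum and choices $f_1,\dots,f_N$. The points $(\tilde\theta,u_1,\dots,u_N)$ at which each $f_t$ satisfies (8) at $u_t$ form a manifold of dimension $d+N|S|-N$. This is less than $N|S|$, so its projection to $O^N$ is a null set. A countable union of these projections contains all exceptional tuples.

The same argument shows that a fixed $\tilde\theta\ne\theta$ agrees with $\theta$ only on a null subset of $O$.

**Part ii).** We may assume that $\Theta$ is connected. Put $N_0=\lceil3k/2\rceil$ and $\Psi(\theta)=(\Lambda_\theta(u_t))_{t=1}^{N_0}$. The first three steps show that the Jacobian of $\Psi$ has rank $3k$ for almost every $(\theta,u_1,\dots,u_{N_0})$.

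*Step 1: reduction to vanishing leaks.* Let $\mathcal J$ be this Jacobian with the columns of $x_i$ and $\beta_i$ divided by $C_i$. The implicit function theorem also applies at $C_i=0$, where the response does not depend on $x_i$ or $\beta_i$. So $\mathcal J$ is analytic near every point with all $C_i\ge0$ and regular states. It suffices to find one point of full rank that is joined to $\Theta\times O^{N_0}$ by a path of such points.

Start with all $u_t$ equal, and let $d_i$ be the leak discharges. As $\varepsilon$ decreases from $1$ to $0$, prescribe the discharges $\varepsilon d_i$ and keep $y_a$ fixed for $a\ne a_0$. This determines the flows continuously, and the heads up to an additive constant. Choose that constant continuously, starting from its actual value, so that all heads stay positive. Put $C_i=\varepsilon d_i/h_i^{\beta_i}$, where $h_i$ is the head at leak $i$.

The apparent flow is unchanged and the total leakage is $\varepsilon D$. By the proof of Lemma 1, all these states are regular. The path ends at a leak-free state with some operating point $u$. From there we may change the $\beta_i$ freely, move the $x_i$ slightly, and add a positive multiple of $\mathbf 1$ to each $u_t$, without changing any flow.

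*Step 2: a limiting matrix.* At this leak-free state put $v_i=\nabla_uh_i$ and $w_i=\partial v_i/\partial x_i$. A common shift of the sensor heads shifts all heads equally. Hence $\mathbf 1\cdot v_i=1$ and $\mathbf 1\cdot w_i=0$, and $v_i$, $w_i$ and $\partial_{x_i}h_i$ are unchanged by such shifts.

If $q_e$ is the flow in the pipe of leak $i$, then $w_i=\pm U'(q_e)\nabla_uq_e$. This is nonzero by Remark 2. After moving the $x_i$ slightly, the $v_i$ are therefore distinct. Since $\mathbf 1\cdot v_i=1$, they are then pairwise linearly independent.

By (1), $\partial E_\theta/\partial C_i=h_i^{\beta_i+1}/(\beta_i+1)$. When all leak constants vanish, the columns of $\mathcal J$ for $C_i$, $\beta_i$ and $x_i$ thus have, at each snapshot, the blocks
$$h_i^{\beta_i}v_i,\qquad h_i^{\beta_i}(\log h_i)\,v_i,\qquad h_i^{\beta_i}w_i+\beta_ih_i^{\beta_i-1}(\partial_{x_i}h_i)\,v_i .$$
Take $u_t=u+R\,e^t\mathbf 1$. Subtract $\log R$ times the first column from the second, and divide all three by $R^{\beta_i}$. With $\xi_i=e^{\beta_i}$, the columns converge as $R\to\infty$ to
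$$(\xi_i^tv_i)_{t\le N_0},\qquad(t\,\xi_i^tv_i)_{t\le N_0},\qquad(\xi_i^tw_i)_{t\le N_0}.\tag{9}$$
It remains to choose $\xi_i>1$ for which these $3k$ vectors are independent.

*Step 3: independence.* Put $p=N_0-k=\lceil k/2\rceil$. Split the indices into $p$ groups of size at most two. First let $\xi_i$ be equal within groups and different between groups. The $k$ vectors $(\xi_i^tv_i)_{t\le p}$ are then independent, by the Vandermonde determinant and the pairwise independence of the $v_i$. They remain independent after a small perturbation that makes all $\xi_i$ distinct. Fix such a choice.

Suppose that
$$\sum_i\xi_i^t(\lambda_iv_i+\mu_i\,t\,v_i+\kappa_iw_i)=0,\qquad1\le t\le N_0 .$$
Let $\Pi(z)=\prod_i(z-\xi_i)$, and apply the operator obtained by substituting the shift $t\mapsto t+1$ for $z$. It annihilates $\xi_i^t$ and sends $t\xi_i^t$ to $\xi_i\Pi'(\xi_i)\xi_i^t$. Hence
$$\sum_i\mu_i\,\xi_i\Pi'(\xi_i)\,\xi_i^tv_i=0,\qquad1\le t\le p,$$
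so all $\mu_i$ vanish. Since $N_0\ge k$, the Vandermonde determinant now gives $\lambda_iv_i+\kappa_iw_i=0$ for each $i$. The inner product with $\mathbf 1$ gives $\lambda_i=0$, and then $\kappa_i=0$. So the vectors (9) are independent, and $\mathcal J$ has full rank for large $R$.

*Step 4: one more snapshot.* Fix $u_1,\dots,u_{N_0}$ such that $\Psi$ is an immersion at almost every $\theta\in\Theta$. For any stratum, let $\tilde\Psi$ be the corresponding map on the open subset where all $N_0$ states are regular.

By the area formula, the points at which $\tilde\Psi$ has rank less than $3k$ have an image of zero $3k$-dimensional Hausdorff measure. An immersion is locally bi-Lipschitz. So for almost every $\theta$, the value $\Psi(\theta)$ avoids these images for all strata.

Every configuration with at most $k$ leaks that reproduces the first $N_0$ snapshots is then an isolated solution in its stratum. There are thus only countably many. Each one other than $\theta$ agrees with $\theta$ on a null subset of $O$, so almost every $u_{N_0+1}$ excludes them all. The exceptional set in $\Theta\times O^{N_0+1}$ is measurable, being a finite union of projections of $\sigma$-compact sets. By Fubini's theorem, it is null.

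**Part iii).** Write the balance equations with the vertex heads as unknowns. The parameters enter only through the two end flows of the leaking pipe. By implicit differentiation, each snapshot has rank at most $2$ as a function of $\theta$, so $N$ snapshots have rank at most $2N<3k$. On each component of $\Theta$, this analytic map attains its maximal rank on an open set of full measure. There the constant rank theorem gives fibers of dimension at least $3k-2N>0$. ∎
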